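\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\NEP}{NEP}
\DeclareMathOperator{\CEP}{CEP}
\DeclareMathOperator{\CCEP}{CCEP}
\DeclareMathOperator{\Conv}{Conv}

\begin{document}
\title{Nash and correlated equilibrium payoffs\\ of games with three or more players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which sets can occur together as the Nash and the correlated equilibrium payoffs of a finite game with $n\geq 3$ players. A pair $(U,P)$ occurs if and only if $U$ is nonempty, compact and semi-algebraic and $P$ is a polytope containing $U$. Any polytope containing $P$ can be prescribed at the same time as the set of coarse correlated equilibrium payoffs. We also characterize the pairs that occur in games with integer payoffs. Besides being defined over $\Q$, they must satisfy exactly one more condition: either $U$ has a rational point, or the difference of some two points of $P$ has at least three nonzero coordinates, not all of the same sign.
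\end{abstract}

\section{Introduction}

In a finite game with $n$ players, the Nash equilibrium payoffs form a nonempty compact semi-algebraic set $U\subset\R^n$. The correlated equilibrium payoffs (Aumann, 1974) form a polytope $P\supset U$, and the coarse correlated equilibrium payoffs (Moulin and Vial, 1978) form a polytope $C\supset P$. We prove that for $n\geq3$ there is no other restriction: every such triple $(U,P,C)$ comes from an $n$-player game (Theorem~\ref{thm:real}).

Lehrer, Solan and Viossat (2011) characterized the pairs $(U,P)$ for two players, where $U$ has to be a finite union of rectangles. For more players they showed how to enlarge $P$ without changing $U$. They left open which sets $U$ occur, and whether $P$ can be shrunk to the convex hull of $U$. After a universality theorem of Datta (2003), Levy (2016) and Vigeral and Viossat (2016) obtained all nonempty compact semi-algebraic sets as projections, using additional players. Vigeral (preprint) then answered the first question: for $n\geq3$, every such subset of $\R^n$ is the set of Nash equilibrium payoffs of an $n$-player game, which can be given integer payoffs if the set is defined over $\Q$. Combining his theorem with the enlargement result gives $(U,P)$ when $P$ is large enough. Our theorem allows every $P\supset U$, which settles the second question. Its proof does not use Vigeral's theorem.

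We then turn to games with integer payoffs. One might expect that it is enough for $U$ and $P$ to be defined over $\Q$, since this is so for each set separately. It is not. For instance, if the correlated equilibrium payoffs of such a game are Pareto ranked, then the game has a Nash equilibrium with rational probabilities. We identify all the obstructions, and so obtain a complete characterization of the pairs $(U,P)$ in the integer case as well (Theorem~\ref{thm:int}).\\

\emph{Notations and definitions}: all games are finite and have $n\geq2$ players. Player $i$ has pure strategy set $S_i$ and payoff function $u_i$ on $S=\prod_i S_i$, and $u=(u_1,\dots,u_n)$. A distribution $\mu$ on $S$ is a correlated equilibrium if
\begin{equation}\label{eq:ce}
\sum_{s_{-i}}\mu(s_i,s_{-i})\,[u_i(s_i,s_{-i})-u_i(t_i,s_{-i})]\geq0
\quad\text{for all $i$ and all } s_i,t_i\in S_i .
\end{equation}
It is a coarse correlated equilibrium if, for all $i$ and $t_i$, the sum over $s_i$ of the left-hand sides is nonnegative. We identify Nash equilibria with the correlated equilibria that are product distributions. The sets of Nash, correlated and coarse correlated equilibrium payoffs of $G$ are written $\NEP(G)$, $\CEP(G)$ and $\CCEP(G)$.

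$\Conv$ denotes the convex hull and $\|\cdot\|$ the maximum norm. A polytope is the convex hull of a nonempty finite set. It need not have full dimension, and it is rational if its vertices lie in $\Q^n$. A linear subspace is rational if it is spanned by rational vectors. A rectangle is a set $[a,b]\times[c,d]$ with $a\leq b$ and $c\leq d$. A set is semi-algebraic (over $\Q$) if it is a finite Boolean combination of sets defined by polynomial inequalities (with rational coefficients). A map $\Phi(x,y)$ is bi-affine if it is affine in $x$ and in $y$ separately.

\section{Main results}\label{sec:main}

Our games are built from constraints that the players enforce on one another. A \emph{test system} $\T$ consists of nonempty finite sets $A_1,\dots,A_n$, a subset $D$ of $A=\prod_iA_i$ and, for each player $i$, a function $f_i:A_{-i}\to\R$ and a finite set $T_i$ of functions $A_{-i}\to\R$, called the tests of player $i$. A distribution $\mu$ on $A$ with support in $D$ is \emph{admissible} if
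\[
\sum_{a}\mu(a)\,\tau(a_{-i})\leq0\quad\text{for all $i$ and all }\tau\in T_i,
\]
and \emph{strongly admissible} if
\[
\sum_{a_{-i}}\mu(a_i,a_{-i})\,\tau(a_{-i})\leq0\quad\text{for all $i$, all $\tau\in T_i$ and all }a_i\in A_i .
\]
For product distributions the two notions agree. The value of $\mu$ is the vector $(\E_\mu f_1,\dots,\E_\mu f_n)$. Let $U(\T)$, $P(\T)$ and $C(\T)$ be the sets of values of, respectively, the admissible product distributions, the strongly admissible distributions and the admissible distributions.

These sets may be empty, so a test system alone cannot describe the equilibria of a game. The first lemma supplies a fallback game $H$. A similar device, an exit strategy that creates one extra equilibrium, is used for Nash equilibria by Berthelsen and Hansen (2020).

\begin{lemma}\label{lm:game}
For every test system $\T$ and every $n$-player game $H$, there is an $n$-player game $\Gamma$ such that
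\[
\NEP(\Gamma)=U(\T)\cup\NEP(H),\qquad \CEP(\Gamma)=\Conv\big(P(\T)\cup\CEP(H)\big).
\]
If $H$ has a single strategy profile, with payoff $z$, then moreover
\[
\CCEP(\Gamma)=\Conv\big(C(\T)\cup\{z\}\big).
\]
If the tests, the functions $f_i$ and the payoffs of $H$ take rational values, then $\Gamma$ has rational payoffs.
\end{lemma}

\begin{proof}
We may assume that each $T_i$ contains the zero function. Let $R_i$ and $h_i$ be the strategy set and payoff function of player $i$ in $H$, and let $c_i=\min h_i$. Fix an integer $M>0$ larger than all values of all tests. Put $B_i=T_i\times R_i$ and $B=\prod_iB_i$. In $\Gamma$, player $i$ has strategy set $A_i\sqcup B_i$ and payoff $\bar f_i(s_{-i})+g_i(s)$. Here $\bar f_i$ equals $f_i$ on $A_{-i}$ and $c_i$ elsewhere, and
\[
g_i(s)=\begin{cases}
0 & \text{if } s\in D,\\
-M & \text{if } s_i\in A_i\text{ and } s\notin D,\\
\tau_i(s_{-i}) & \text{if } s_i=(\tau_i,r_i)\in B_i\text{ and } s_{-i}\in A_{-i},\\
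h_i(r)-c_i & \text{if } s=(\tau_j,r_j)_{j}\in B,\\
0 & \text{otherwise.}
\end{cases}
\]
Incentives depend only on the functions $g_i$. The payoffs are given by the $f_i$ on $D$. On $B$, the game is $H$ with duplicated strategies, which has the same Nash and correlated equilibrium payoffs as $H$.

\emph{Correlated equilibria.} A strategy $(0,r_i)$ guarantees $g_i\geq0$. A strategy in $A_i$ gives $g_i\leq0$, with equality only on $D$. Hence a correlated equilibrium gives probability zero to every $s\notin D$ with $s_i\in A_i$ for some $i$; that is, it is supported in $D\cup B$.

Let $\mu$ be supported in $D\cup B$. Each player can tell from his own strategy whether the profile is in $D$ or in $B$. So $\mu$ is a correlated equilibrium if and only if its conditional distributions on $D$ and on $B$, when defined, are correlated equilibria. On $D$ we have $g_i=0$, a deviation within $A_i$ gains nothing, and a deviation to $(\tau,r_i)$ gains $\tau(s_{-i})$. Thus the correlated equilibria supported in $D$ are the strongly admissible distributions. On $B$, a deviation to $A_i$ always loses. Thus the correlated equilibria supported in $B$ are those of the game restricted to $B$. This gives $\CEP(\Gamma)$.

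\emph{Nash equilibria.} A product distribution supported in $D\cup B$ is supported in $D$ or in $B$, since otherwise it would give positive probability to a profile with $s_1\in A_1$ and $s_2\in B_2$. This gives $\NEP(\Gamma)$.

\emph{Coarse correlated equilibria.} Suppose that $H$ has a single profile. Then all the $g_i$ vanish on $D\cup B$. At any other profile, some player has $g_i=-M$, and at most one player receives the value of a test, so $\sum_ig_i<0$. In a coarse correlated equilibrium $\mu$, the deviation to $(0,r_i)$ shows that $\E_\mu g_i\geq0$ for all $i$. Therefore $\mu$ is supported in $D\cup B$. Against a distribution $\mu$ with such a support, a fixed strategy in $A_i$ gains nothing, and the fixed strategy $(\tau,r_i)$ gains $\sum_{a\in D}\mu(a)\tau(a_{-i})$. So $\mu$ is a coarse correlated equilibrium if and only if its conditional distribution on $D$, when defined, is admissible.
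\end{proof}

We need the following standard fact, which is proved in the appendix.

\begin{lemma}\label{lm:quad}
Let $U\subset\R^n$ be nonempty, compact and semi-algebraic. There are integers $m\geq n$ and $K\geq1$, and polynomials $F_1,\dots,F_k$ of degree at most two, such that $U$ is the projection on the first $n$ coordinates of
\[
\{x\in[-K,K]^m: F_1(x)\leq0,\dots,F_k(x)\leq0\}.
\]
If $U$ is semi-algebraic over $\Q$, the $F_l$ can be taken with rational coefficients.
\end{lemma}

Say that $U\subset\R^n$ is \emph{eligible} if $n=2$ and $U$ is a nonempty finite union of rectangles, or if $n\geq3$ and $U$ is nonempty, compact and semi-algebraic.

Two ingredients of the next proof are known. A player who checks bilinear conditions on the mixed strategies of two others appears in Datta (2003) and in Berthelsen and Hansen (2020). Lehrer, Solan and Viossat use the six off-diagonal cells of a $3\times3$ matrix to add a correlated equilibrium payoff. What we exploit is that \emph{affine} tests keep their meaning under correlation. The third player can therefore also check the inequalities that define $P$. These are redundant for product distributions, but they confine the values of all the other distributions.

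\begin{lemma}\label{lm:system}
Let $U\subset P\subset C\subset\R^n$, where $U$ is eligible and $P$ and $C$ are polytopes. There is a test system $\T$ with $U(\T)=U$, $P(\T)=P$ and $C(\T)=C$. If $n\geq3$, $U$ is semi-algebraic over $\Q$, and $P$ and $C$ are rational, then the tests and the functions $f_i$ can be chosen with rational values.
\end{lemma}

\begin{proof}
Define the sum of finitely many test systems as follows. Its sets $A_i$ are the disjoint unions of those of the summands, and its set $D$ is the union of their sets $D$. The function $f_i$ agrees with that of each summand on the corresponding set $A_{-i}$, and is zero elsewhere. The tests are those of all the summands, extended by zero. A test of one summand vanishes on the set $D$ of any other. So a distribution on $D$ is (strongly) admissible if and only if its conditional distribution on each summand, when defined, is. A product distribution on $D$ is carried by a single summand. Hence $U(\cdot)$ of a sum is the union of the sets $U(\cdot)$ of the summands, while $P(\cdot)$ and $C(\cdot)$ are the convex hulls of the corresponding unions.

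In the systems below, $A_i$ is a singleton for $i\geq3$, and there are no tests other than those listed. We first construct a system $\T_0$ such that
\begin{equation}\label{eq:T0}
U(\T_0)=U\quad\text{and}\quad C(\T_0)\subset P.
\end{equation}

Let $n=2$. For a rectangle $[a,b]\times[c,d]$, take $A_1=\{c,d\}$, $A_2=\{a,b\}$ and $D=A$, and let $f_i$ be the number chosen by the opponent of $i$. All three sets of values equal the rectangle. The sum of these systems over the rectangles of $U$ satisfies (\ref{eq:T0}).

Let $n\geq3$, and take $m$, $K$ and $F_l$ from Lemma~\ref{lm:quad}. Replacing each monomial $x_ix_j$ by $x_iy_j$ gives bi-affine functions $\tilde F_l$ with $\tilde F_l(x,x)=F_l(x)$. Write $P$ as the solution set of finitely many affine inequalities $\psi\leq0$. Let $A_1=A_2=\{-K,K\}^m$, with elements $x$ and $y$ respectively, and let $D=A$. The tests of player $3$ are
\[
\pm(x_j-y_j)\quad(j\leq m),\qquad \tilde F_l(x,y)\quad(l\leq k),\qquad \psi(x_1,\dots,x_n)\quad(\text{all }\psi).
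\]
Put $f_1=y_1$, and $f_i=x_i$ for $2\leq i\leq n$. Note that $f_i$ does not depend on the choice of player $i$. Under an admissible distribution, $x$ and $y$ have the same mean $\bar x$. The value is then $(\bar x_1,\dots,\bar x_n)$, which lies in $P$ by the tests $\psi$. If the distribution is a product, then $F_l(\bar x)=\E\tilde F_l\leq0$ for all $l$, so the value lies in $U$. Conversely, every point of $U$ extends to some $\bar x\in[-K,K]^m$ with $F_l(\bar x)\leq0$ for all $l$. Drawing $x$ and $y$ independently with mean $\bar x$ is admissible, because $U\subset P$. This proves (\ref{eq:T0}).

Next, for $z\in\R^n$ and $d\in\{2,3\}$, define $\T_d(z)$ by $A_1=A_2=\{1,\dots,d\}$, $D=\{a: a_1\neq a_2\}$ and $f_i\equiv z_i$. For each $j\leq d$, player $1$ has the test $\one_{a_2=j}-\frac12$ and player $2$ has the test $\one_{a_1=j}-\frac12$. The uniform distribution on $D$ is admissible, and for $d=3$ it is strongly admissible. For $d=2$ no distribution is strongly admissible, since $a_1$ determines $a_2$. In an admissible product distribution, $a_1$ and $a_2$ would have disjoint supports of size at least two, which is impossible. The triple $(U(\cdot),P(\cdot),C(\cdot))$ is thus $(\emptyset,\{z\},\{z\})$ for $\T_3(z)$ and $(\emptyset,\emptyset,\{z\})$ for $\T_2(z)$.

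The required system is the sum of $\T_0$, of the $\T_3(z)$ over the vertices $z$ of $P$, and of the $\T_2(z)$ over the vertices $z$ of $C$.
\end{proof}

\begin{theorem}\label{thm:real}
Let $n\geq3$ and let $U,P,C\subset\R^n$. There is an $n$-player game $G$ with
\[
\NEP(G)=U,\qquad\CEP(G)=P,\qquad\CCEP(G)=C
\]
if and only if $U$ is nonempty, compact and semi-algebraic, $P$ and $C$ are polytopes, and $U\subset P\subset C$. For $n=2$ the same holds with the added condition that $U$ is a finite union of rectangles.
\end{theorem}

\begin{proof}
The conditions are necessary by the definitions, Nash's existence theorem and the Tarski--Seidenberg theorem. For the rectangles, see Proposition~2 of Lehrer, Solan and Viossat. Conversely, apply Lemma~\ref{lm:game} to the system of Lemma~\ref{lm:system} and to a game $H$ with a single profile, whose payoff is a point of $U$.
\end{proof}

\begin{corollary}
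Let $G$ be an $n$-player game. For every polytope $P\supset\NEP(G)$, there is an $n$-player game $G'$ with $\NEP(G')=\NEP(G)$ and $\CEP(G')=P$. In particular, one can have $\NEP(G')=\NEP(G)$ and $\CEP(G')=\Conv(\NEP(G))$ if and only if this convex hull is a polytope.
\end{corollary}

The first assertion extends Corollary~5 of Lehrer, Solan and Viossat from two players to any number. The second answers the question that ends their Section~2.

\section{Integer payoffs}

The game in Theorem~\ref{thm:real} has a point of $U$ among its pure payoffs. If we want integer payoffs and $U$ has no rational point, we need another fallback game, one whose Nash equilibrium payoffs lie in $U$ and whose correlated equilibrium payoffs lie in $P$. Whether there is one depends on the directions in which $P$ extends.

Call a polytope $P$ \emph{conflicting} if the difference of some two of its points has at least three nonzero coordinates, not all of the same sign. Equivalently, the linear span $V$ of $P-P$ contains such a vector. For $n\geq3$, every polytope of full dimension is conflicting.

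We will use two elementary remarks. A subspace of dimension at least two contains a vector with coordinates of both signs, because some two coordinates are linearly independent on it. Such a vector can be perturbed within the subspace so that it is nonzero in every coordinate that does not vanish identically there. It follows that if $P$ is not conflicting, then
\begin{itemize}
\item[(a)] at most two coordinates are nonconstant on $P$, or
\item[(b)] $V$ is a line spanned by a vector with nonnegative coordinates.
\end{itemize}

The obstruction comes from the dual reduction of Myerson (1997). Viossat (2010) used this technique to show by linear methods that a unique correlated equilibrium is a Nash equilibrium. We include Myerson's argument, in order to keep track of rationality.

\begin{proposition}\label{prop:obstruction}
If $G$ has rational payoffs and $\CEP(G)$ is not conflicting, then $G$ has a Nash equilibrium with rational probabilities.
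\end{proposition}

\begin{proof}
We use induction on $\sum_i|S_i|$. Suppose first that some distribution $\mu$ satisfies strictly all the inequalities (\ref{eq:ce}) with $s_i\neq t_i$. This covers the case of a single profile. All distributions near $\mu$ are then correlated equilibria, so every pure payoff $u(s)$ lies in the affine hull of $\CEP(G)$. In case (a), all players except possibly two have constant payoffs. Fix pure strategies for them. What remains is a bimatrix game with rational payoffs, and such a game has a rational equilibrium. In case (b), $u(s)=z+g(s)v$ for a fixed point $z$, a fixed vector $v\geq0$ and a real function $g$. A maximizer of $g$ is then a pure Nash equilibrium.

Suppose now that there is no such $\mu$. By Ville's theorem of the alternative, there are rational numbers $\alpha_i(s_i,t_i)\geq0$ for $s_i\neq t_i$, not all zero, such that
\begin{equation}\label{eq:dual}
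\sum_i\sum_{t_i}\alpha_i(s_i,t_i)\,[u_i(t_i,s_{-i})-u_i(s)]\geq0\quad\text{for all }s\in S.
\end{equation}
After scaling these numbers down and adding diagonal entries, each $\alpha_i$ is the transition matrix of a Markov chain on $S_i$. Let $R_i$ be the set of invariant distributions of its recurrent classes. They are rational. We have $|R_i|\leq|S_i|$, and the inequality is strict for some $i$, since some state is not absorbing. Let $G'$ be the game in which player $i$ chooses a mixed strategy of $G$ from $R_i$. It has rational payoffs.

Let $\nu$ be a correlated equilibrium of $G'$, and let $\mu$ be the distribution that it induces on $S$. For $\rho_i\in R_i$, put
\[
\psi_{\rho_i}(t_i)=\sum_{\rho_{-i}}\nu(\rho_i,\rho_{-i})\,u_i(t_i,\rho_{-i}).
\]
When (\ref{eq:dual}) is averaged over $s_{-i}$ according to a profile $\rho_{-i}\in R_{-i}$, the terms of the players $j\neq i$ vanish by invariance. Hence
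\[
\sum_{t_i}\alpha_i(s_i,t_i)\,\psi_{\rho_i}(t_i)\geq\psi_{\rho_i}(s_i)\quad\text{for all }s_i\in S_i.
\]
The set of maximizers of $\psi_{\rho_i}$ is therefore closed for the chain $\alpha_i$, and so it contains a recurrent class. In $G'$, player $i$ does not gain by deviating from $\rho_i$ to the invariant distribution of this class. So $\rho_i$ is itself supported by maximizers of $\psi_{\rho_i}$. The left-hand side of (\ref{eq:ce}) equals $\sum_{\rho_i}\rho_i(s_i)[\psi_{\rho_i}(s_i)-\psi_{\rho_i}(t_i)]$, which is thus nonnegative. Hence $\mu$ is a correlated equilibrium of $G$.

It follows that $\CEP(G')\subset\CEP(G)$, so $\CEP(G')$ is not conflicting. By induction, $G'$ has a rational Nash equilibrium. The correlated equilibrium of $G$ that it induces is a rational product distribution.
\end{proof}

For the converse we need games with prescribed irrational payoffs. It has been known since Bubelis (1979) that three-player games with rational payoffs produce arbitrary real algebraic numbers. The difficulty here is to keep all correlated equilibrium payoffs inside $P$, although $P$ may have low dimension and the prescribed point may lie on its relative boundary. The following lemma, proved in the appendix, describes that point through a fixed point equation with small coefficients.

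\begin{lemma}\label{lm:alg}
Let $z\in\R^n\setminus\Q^n$ have algebraic coordinates. There are a nonzero rational subspace $L\subset\R^n$ and an integer $m\geq1$ with the following properties.
\begin{itemize}
\item[(i)] The set $z+L$ contains a rational point. Every affine function with rational coefficients that vanishes at $z$ vanishes on $z+L$.
\item[(ii)] For every $\delta>0$, there are $z^0\in\Q^n$, $\xi\in[-1,1]^m$, a linear map $\Lambda:\R^m\to L$ and a bi-affine map $\Phi:\R^m\times\R^m\to\R^m$, both maps having rational coefficients, such that
\[
z=z^0+\Lambda\xi,\qquad \xi=\Phi(\xi,\xi),
\]
and such that $\Lambda x$, $\Phi(x,y)$ and the first partial derivatives of $\Phi$ have norm at most $\delta$ for all $x,y\in[-1,1]^m$.
\end{itemize}
\end{lemma}

\begin{proposition}\label{prop:point}
Let $P\subset\R^n$ be a conflicting rational polytope, and let $z\in P$ have algebraic coordinates. There is an $n$-player game $H$ with rational payoffs such that $\NEP(H)=\{z\}$ and $\CEP(H)\subset P$.
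\end{proposition}

\begin{proof}
If $z$ is rational, a game with a single profile will do. Otherwise, take $L$ and $m$ from Lemma~\ref{lm:alg}, and let $V$ be the span of $P-P$.

\emph{Step 1: reduction to a half-space.} We find a rational subspace $W$ with $L\subset W\subset V$, a rational linear form $\varphi$ on $W$ that vanishes on $L$, and $\varepsilon>0$, such that
\begin{equation}\label{eq:half}
\zeta\in W,\quad\|\zeta\|<\varepsilon,\quad\varphi(\zeta)\geq0\qquad\Longrightarrow\qquad z+\zeta\in P.
\end{equation}
Write $P$ with finitely many rational inequalities. Those that are tight at $z$ are tight on $z+L$. So $P$ contains a neighborhood of $z$ in $z+L$, and $L\subset V$. If $L=V$, take $W=L$ and $\varphi=0$.

If $L\neq V$, choose a rational point $z'\in P\setminus(z+L)$ with $z'_i\neq z_i$ for every coordinate $i$ that is nonconstant on $P$. This is possible because rational points are dense in $P$, and we exclude finitely many proper affine subspaces of its affine hull. Let $W=L+\R(z'-z)$, and define $\varphi$ by $\varphi|_L=0$ and $\varphi(z'-z)=1$. Both are rational, since $z+L$ has a rational point. If $\zeta=\ell+t(z'-z)$ is small, with $\ell\in L$ and $t\geq0$, then
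\[
z+\zeta=tz'+(1-t)\Big(z+\frac{\ell}{1-t}\Big)\in P.
\]
This proves (\ref{eq:half}).

In both cases, the same coordinates vanish identically on $W$ as on $V$, and at least three do not. Moreover $W$ contains a vector with coordinates of both signs, because $W=V$ or $\dim W\geq2$. Choose such a vector $v$, rational and nonzero in every coordinate that does not vanish identically on $W$. Select a coordinate that does not vanish identically on $L$, a coordinate where $v$ has the opposite sign, and a third one where $v$ is nonzero. Renumbering the players, and replacing $v$ by $-v$ if needed, we may assume that
\[
v_1>0,\qquad v_2>0,\qquad v_3<0,
\]
and that coordinate $1$ or coordinate $3$ does not vanish identically on $L$. Put $e=0$ if coordinate $1$ vanishes identically on $L$, and $e=1$ otherwise. Choose a rational $w\in W$ with $\varphi(w)=17|\varphi(v)|$. By subtracting a rational vector of $L$ from $w$, we may arrange that
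\begin{equation}\label{eq:w}
w_1=0\ \text{ if } e=1,\qquad w_3=0\ \text{ if } e=0.
\end{equation}

\emph{Step 2: the game.} Fix a rational $\eta>0$, and then $\delta>0$, such that
\begin{equation}\label{eq:const}
\eta\,(7\|v\|+\|w\|)<\frac\varepsilon2,\qquad\delta<\frac\varepsilon4,\qquad\delta\Big(1+\frac1{\eta v_1}\Big)<\frac1{2m}.
\end{equation}
Take $z^0$, $\xi$, $\Lambda$ and $\Phi$ from Lemma~\ref{lm:alg}. For $x,y\in[-1,1]^m$, put
\[
F(x,y)=\big(x-\Phi(x,y),\ y-\Phi(x,y)\big)\in\R^{2m}.
\]
Then $\|F\|\leq2$. The map $x\mapsto\Phi(x,x)$ is Lipschitz on the cube with constant $2m\delta<1$. Hence $F(x,y)=0$ if and only if $x=y=\xi$.

Players $4,\dots,n$ have one strategy each. The pure strategies of players $1$, $2$ and $3$ are the vertices of the rational polytopes
\begin{align*}
K_1&=\{(x,p): x\in[-1,1]^m,\ 0\leq p\leq1\},\\
K_2&=\{(y,q): y\in[-1,1]^m,\ 0\leq q\leq1\},\\
K_3&=\{(\lambda,\kappa,r):\lambda\in\R^{2m},\ \|\lambda\|_1\leq e+r,\ |\kappa|\leq2,\ 0\leq r\leq1\},
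\end{align*}
where $\|\lambda\|_1=\sum_k|\lambda_k|$. The polytope $K_3$ is the convex hull of its slices $r=0$ and $r=1$, so $r\in\{0,1\}$ at every vertex. Put
\[
h=\kappa(p-q)+p(r-q),\qquad g=\lambda\cdot F(x,y)+h,\qquad
\pi=\begin{cases}p&\text{if }e=1,\\ r&\text{if }e=0.\end{cases}
\]
The payoff vector of $H$ is
\[
u=z^0+\Lambda x+\eta\,(g\,v+\pi\,w).
\]
This is affine in the variables of each player. A mixed strategy of player $i$ therefore matters only through its mean, which can be any point of $K_i$. By (\ref{eq:w}), the term $\pi w$ does not affect the payoff of the player who controls $\pi$. So, up to positive factors and terms outside their control,
\begin{itemize}
\item player $1$ maximizes $g+(\Lambda x)_1/(\eta v_1)$, where $(\Lambda x)_1=0$ if $e=0$;
\item player $2$ maximizes $g$, and player $3$ minimizes $g$.
\end{itemize}
The term $\lambda\cdot F$ will force $x=y=\xi$ in every Nash equilibrium. The term $h$ will make $\pi$ vanish in Nash equilibria, and will make its mean control that of $g$ in correlated equilibria. We write
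\[
\Delta_1=\frac{\partial g}{\partial p}=\kappa+r-q,\qquad\Delta_2=\frac{\partial g}{\partial q}=-\kappa-p.
\]

\emph{Step 3: Nash equilibria.} Consider a Nash equilibrium, and let the variables denote their means. If $p>q$, then $\kappa=-2$, so $\Delta_1<0$ and $p=0$, a contradiction. If $p<q$, then $\kappa=2$, so $\Delta_2<0$ and $q=0$, again a contradiction. Hence $p=q$ and $\Delta_1+\Delta_2=r-2p$. If $r>2p$, one of the $\Delta_i$ is positive, which forces $p=q=1$. If $r<2p$, one of them is negative, which forces $p=q=0$. Both are impossible, since $0\leq r\leq1$. Thus
\begin{equation}\label{eq:pqr}
p=q,\qquad r=2p.
\end{equation}

Suppose that $F=F(x,y)\neq0$. Then $e+r>0$. Indeed, otherwise $\lambda=0$ and $p=q=0$, and player $3$ would gain by choosing $r=1$ and some $\lambda$ with $\lambda\cdot F<0$. Since $\lambda$ minimizes $\lambda\cdot F$ subject to $\|\lambda\|_1\leq e+r$, we have $\|\lambda\|_1=e+r>0$, and $\lambda_kF_k<0$ whenever $\lambda_k\neq0$. Choose $k$ with $|\lambda_k|\geq\|\lambda\|_1/(2m)$, and let $X_k$ be the $k$-th coordinate of $(x,y)$. Consider the objective of the player who controls $X_k$. Its derivative with respect to $X_k$ differs from $\lambda_k$ by at most
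\[
\delta\|\lambda\|_1+\frac{e\,\delta}{\eta v_1}\leq\delta\Big(1+\frac1{\eta v_1}\Big)\|\lambda\|_1<|\lambda_k|.
\]
So $X_k=\operatorname{sign}\lambda_k$. Since $\|\Phi\|<1$, it follows that $F_k$ has the sign of $\lambda_k$, a contradiction.

Therefore $F=0$ and $x=y=\xi$. Player $3$ now minimizes $p(r-q)$. If $p>0$ he chooses $r=0$, which contradicts (\ref{eq:pqr}). So $p=q=r=0$ and $g=\pi=0$, and the payoff is $z^0+\Lambda\xi=z$. Since $H$ has a Nash equilibrium, $\NEP(H)=\{z\}$.

\emph{Step 4: correlated equilibria.} Consider a correlated equilibrium, and regard the variables as random. No player $i\leq3$ gains by playing a point of $K_i$ chosen as a function of his recommendation. We claim that
\begin{equation}\label{eq:key}
-17\,\E\pi\leq\E g\leq0.
\end{equation}
The deviation of player $3$ to $(0,0,0)$ gives $\E g\leq-\E[pq]\leq0$. Player $1$ can keep $x$ and replace $p$ by $0$ or by $1$. Player $2$ can do the same with $y$ and $q$. Hence
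\[
\E[p\Delta_1]\geq\max(0,\E\Delta_1),\qquad\E[q\Delta_2]\geq\max(0,\E\Delta_2).
\]
As $h=p\Delta_1+q\Delta_2+pq$, we obtain
\begin{equation}\label{eq:h}
\E h\geq0,\qquad\E h\geq\E[r-p-q].
\end{equation}
If $e=0$, then $|\lambda\cdot F|\leq2r$. So $\E g\geq-2\,\E r=-2\,\E\pi$, and (\ref{eq:key}) holds.

Let $e=1$. Player $3$ can replace $\kappa$ by $2$, so
\[
\E h\leq\E[2(p-q)+p(r-q)]\leq3\,\E p-2\,\E q.
\]
Together with (\ref{eq:h}), this gives $\E r\leq4\,\E p$. Player $3$ can also play $(2\lambda,\kappa,1)$ whenever his recommendation is of the form $(\lambda,\kappa,0)$, and obey otherwise. Hence $\E[(1-r)(\lambda\cdot F+p)]\geq0$. Using (\ref{eq:h}) and $|\lambda\cdot F|\leq4$, we get
\[
\E g\geq\E[(1-r)\,\lambda\cdot F]+\E[r\,\lambda\cdot F]\geq-\E p-4\,\E r\geq-17\,\E p.
\]
This proves (\ref{eq:key}).

Finally, let
\[
\zeta=\E u-z=\Lambda(\E x-\xi)+\eta\big((\E g)\,v+(\E\pi)\,w\big)\in W.
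\]
Since $|g|\leq7$ and $0\leq\pi\leq1$, (\ref{eq:const}) gives $\|\zeta\|<\varepsilon$. By (\ref{eq:key}),
\[
\varphi(\zeta)=\eta\big(\varphi(v)\,\E g+17|\varphi(v)|\,\E\pi\big)\geq0.
\]
So $\E u\in P$, by (\ref{eq:half}).
\end{proof}

It remains to pass from rational to integer payoffs. Clearing denominators would rescale the payoff sets, so we use random rounding instead. The proof is in the appendix.

\begin{lemma}\label{lm:round}
For every $n$-player game $G$ with rational payoffs, there is an $n$-player game $G'$ with integer payoffs such that $\NEP(G')=\NEP(G)$ and $\CEP(G')=\CEP(G)$.
\end{lemma}

\begin{theorem}\label{thm:int}
Let $n\geq3$ and let $U,P\subset\R^n$. There is an $n$-player game $G$ with integer payoffs such that $\NEP(G)=U$ and $\CEP(G)=P$ if and only if both of the following hold:
\begin{itemize}
\item[(i)] $U$ is nonempty, compact and semi-algebraic over $\Q$, and $P$ is a rational polytope containing $U$;
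\item[(ii)] $U$ contains a point of $\Q^n$, or $P$ is conflicting.
\end{itemize}
\end{theorem}

\begin{proof}
Condition (i) is necessary because the inequalities (\ref{eq:ce}) have rational coefficients, and quantifier elimination preserves definability over $\Q$. Condition (ii) is necessary by Proposition~\ref{prop:obstruction}.

Conversely, assume (i) and (ii). There is a game $H$ with rational payoffs such that $\NEP(H)\subset U$ and $\CEP(H)\subset P$. Indeed, if $U$ has a rational point, take a game with a single profile. Otherwise $P$ is conflicting. Being nonempty and semi-algebraic over $\Q$, the set $U$ has a point with algebraic coordinates, by the Tarski--Seidenberg transfer principle (Bochnak, Coste and Roy, 1998, Section~5.2). Proposition~\ref{prop:point} then provides $H$.

Apply Lemma~\ref{lm:game} to $H$ and to the rational test system given by Lemma~\ref{lm:system} with $C=P$. This yields a game with rational payoffs and the required payoff sets. Lemma~\ref{lm:round} completes the proof.
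\end{proof}

For example, let $n=3$ and let $U$ be the circle $\{x_1^2+x_2^2=3,\ x_3=0\}$, which has no rational point. Let $P=[-2,2]^2\times\{0\}$. The pair $(U,P)$ occurs in a game with real payoffs. Each of $U$ and $P$ occurs in a game with integer payoffs, but they do not occur together in such a game. They do if $P$ is replaced by $[-2,2]^2\times[0,\varepsilon]$, for any rational $\varepsilon>0$.

Taking for $P$ a large cube in Theorems~\ref{thm:real} and~\ref{thm:int} recovers Vigeral's characterization of Nash equilibrium payoffs, in its real and integer forms. Note that Theorem~\ref{thm:int} concerns pairs. We have not characterized the triples $(U,P,C)$ that occur with integer payoffs.

\appendix
\section{Proofs of Lemmas \ref{lm:quad}, \ref{lm:alg} and \ref{lm:round}}

\begin{proof}[Proof of Lemma~\ref{lm:quad}]
Over any real closed field, a closed semi-algebraic set can be written as $\bigcup_i\bigcap_j\{f_{ij}\geq0\}$ with finitely many polynomials $f_{ij}$ (the finiteness theorem; Bochnak, Coste and Roy, 1998, Theorem~2.7.2). Write $U$ in this form. If $U$ is semi-algebraic over $\Q$, apply the theorem over the field of real algebraic numbers and transfer the resulting identity to $\R$. The $f_{ij}$ then have algebraic coefficients.

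A point $x$ belongs to $U$ if and only if there are real numbers $y_{ij}$ with
\[
\prod_i\sum_j\big(f_{ij}(x)-y_{ij}^2\big)^2=0.
\]
For $x\in U$ one can take $y_{ij}=\max(f_{ij}(x),0)^{1/2}$, which is bounded on $U$. In the rational case, treat each coefficient of the $f_{ij}$ as a further variable, and require it to be a root of its minimal polynomial lying in a closed isolating interval with rational endpoints.

Next introduce a variable for each monomial of degree at least two, up to the largest degree that occurs. Require it to equal the product of an original variable and the variable of a monomial of degree one less. The earlier constraints become affine, and the new ones are quadratic. Write each equation as two inequalities. The solution set projects onto $U$, and every point of $U$ has a preimage in a fixed cube $[-K,K]^m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:alg}]
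Let $\theta$ generate the number field $\Q(z_1,\dots,z_n)$. Let $\chi$ be its minimal polynomial, of degree $m+1\geq2$. Then $z=Z(\theta)$, where $Z(t)=\sum_{k=0}^mZ_kt^k$ with $Z_k\in\Q^n$. Let $L$ be the span of $Z_1,\dots,Z_m$. It is nonzero because $z\notin\Q^n$, and $z+L=Z_0+L$. If a rational affine function $\psi$ vanishes at $z$, then $\psi\circ Z$ is a rational polynomial of degree at most $m$ that vanishes at $\theta$. It is therefore zero, so $\psi$ vanishes on $Z_0+L$. This proves (i).

For (ii), take a small rational $\gamma>0$ and a rational $a$ with $|\theta-a|\leq\gamma^2$. Put $t=\theta-a$. Since $\chi'(\theta)\neq0$, Taylor's formula at $a$ turns $\chi(\theta)=0$ into
\[
t=c_0+\sum_{k=2}^{m+1}c_kt^k,\qquad c_k=-\frac{\chi^{(k)}(a)}{k!\,\chi'(a)}\in\Q.
\]
As $\gamma\to0$, we have $c_0=O(\gamma^2)$ and $c_k=O(1)$. Define
\[
\xi_k=\frac{t^k}{\gamma}\quad(1\leq k\leq m),\qquad z^0=Z(a),\qquad\Lambda x=\gamma\sum_{k=1}^mx_k\frac{Z^{(k)}(a)}{k!},
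\]
\[
\Phi_1(x,y)=\frac{c_0}\gamma+\gamma x_1\sum_{k=2}^{m+1}c_ky_{k-1},\qquad\Phi_k(x,y)=\gamma x_1y_{k-1}\quad(2\leq k\leq m).
\]
Then $\Lambda$ takes values in $L$, $z=z^0+\Lambda\xi$ and $\xi=\Phi(\xi,\xi)$. The vector $\xi$ and all the coefficients of $\Lambda$ and $\Phi$ are $O(\gamma)$. So the required bounds hold when $\gamma$ is small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:round}]
Let $N$ be a common denominator of the payoffs of $G$. For $k\in\{0,\dots,N-1\}$, define the rounding error
\[
d_i(s,k)=\Big\lfloor u_i(s)+\frac kN\Big\rfloor-u_i(s).
\]
Then $Nd_i$ takes integer values, and $\sum_kd_i(s,k)=0$ for every $s$. A \emph{bet} of player $i$ is one of the following functions of $(s_{-i},k)$: the zero function, or $\pm Nd_i(t_i,s_{-i},k)$ for some $t_i\in S_i$. Every bet has mean zero when $k$ is uniform.

In $G'$, player $i$ chooses $s_i\in S_i$, a number $k_i\in\{0,\dots,N-1\}$ and a bet $b_i$. With indices taken modulo $n$, his payoff is the integer
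\[
u_i(s)+d_i(s,k_{i+1})+b_i(s_{-i},k_{i+1})-b_{i-1}(s_{-(i-1)},k_i).
\]

Given a correlated equilibrium of $G$, let all bets be zero, and draw the $k_i$ uniformly, independently of each other and of $s$. Whatever player $i$ does, the last three terms of his payoff have mean zero. We thus obtain a correlated equilibrium of $G'$ with the same payoff.

Conversely, consider a correlated equilibrium of $G'$, and let $\beta_i=\E\,b_i(s_{-i},k_{i+1})$. Player $i+1$ gains $\beta_i$ by redrawing $k_{i+1}$ uniformly, and player $i$ gains $-\beta_i$ by always betting zero. So $\beta_i=0$. Now fix $\bar s_i,t_i\in S_i$. Player $i$ can bet $\pm Nd_i(t_i,\cdot,\cdot)$ when $s_i=\bar s_i$, and zero otherwise. Neither sign is profitable, so
\begin{equation}\label{eq:bet}
\E\big[\one_{s_i=\bar s_i}\,d_i(t_i,s_{-i},k_{i+1})\big]=0.
\end{equation}
In particular $\E\,d_i(s,k_{i+1})=0$, and the equilibrium payoff of player $i$ is $\E u_i(s)$. Suppose that he bets zero, redraws $k_i$ uniformly, and replaces $s_i$ by $t_i$ when $s_i=\bar s_i$. By (\ref{eq:bet}), his gain is
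\[
\E\big[\one_{s_i=\bar s_i}\,\big(u_i(t_i,s_{-i})-u_i(s)\big)\big],
\]
which must be nonpositive. Hence the distribution of $s$ is a correlated equilibrium of $G$ with the same payoff.

Both constructions send product distributions to product distributions. So the two games also have the same Nash equilibrium payoffs.
\end{proof}

\end{document}
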